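# THE COMPUTABILITY THRESHOLD FOR LOWER BOUNDS IN SYMMETRIC QUANTUM HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

Nussbaum and Szkoła proved the quantum Chernoff lower bound by attaching to two density matrices a classical testing problem whose Bayesian error probability is at most twice the quantum one. Their inequality is within a factor 2 of the best lower bound that depends only on the law of the classical likelihood ratio and holds in all finite dimensions. We show that, for each fixed sample size, no computable bound of this kind is always within a factor $2-\varepsilon$ of the best one.

The proof starts from the theorem MIP\* = RE. It converts any example of a gap between the quantum and the classical problem into an impossibility theorem with the same gap. It also gives the corresponding threshold for upper bounds, and shows that the best lower bound for matrices can fail by a factor $2-\varepsilon$ in a finite von Neumann algebra.

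**1. Introduction.** For two probability measures $P,Q$ on a finite set, the function
$$A(s)=\sum_\omega p^{1-s}(\omega)q^s(\omega),\qquad 0<s<1,$$
determines the law of the likelihood ratio. It therefore determines the minimal Bayesian error probability $\Delta_n(P,Q)$ for every sample size $n$.

For two quantum states the corresponding function is $\hat A(s)=\mathrm{Tr}[\rho_0^{1-s}\rho_1^s]$. Nussbaum and Szkoła [13] constructed a classical pair $(P,Q)$ with $A=\hat A$, and proved that the minimal quantum error probability satisfies
$$\mathrm{Err}_n(\rho_0,\rho_1)\ge\tfrac12\Delta_n(P,Q).\tag{1}$$
Together with the upper bound of Audenaert et al. [1], this identifies the optimal error exponent.

Inequality (1) has recently been refined. Lizarribar-Carrillo, Vazquez-Vilar and Koch [9] give weighted versions, and show that their constants are approached by pure states. Cheng and Liu [2] place the error between a harmonic mean of $P^n,Q^n$ and twice that quantity, and deduce $\mathrm{Err}_n\le2\Delta_n$. Nuradha et al. [12] show that the harmonic lower bound is asymptotically exact for noncommuting faithful states as $n\to\infty$.

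For fixed $n$, the function $\hat A$ does not determine the error; see [5] for related insufficiency results. There is nevertheless a best lower bound $L_n(P,Q)$, namely the infimum of the errors of all pairs of density matrices with $\hat A=A$. Inequality (1) always recovers at least half of $L_n$. The refinements above suggest looking for a formula, or a convergent hierarchy of bounds, that always recovers a larger fraction.

Our main result, stated in Section 2, is that no computable bound does so. The reason is a general principle. Take any pair of quantum states. From a classical pair $(P,Q)$, no algorithm can tell whether some realization by density matrices is statistically close to that quantum pair, or all realizations are close to its classical counterpart. The proof is in Section 3, and its analytic part is in the Appendix.

The source of undecidability is the theorem MIP\* = RE of Ji et al. [7]. Hardness with a constant gap is also known for games with boundedly many questions [10] and with binary answers [3]. An exact threshold needs more: we must exclude every appreciable amount of noncommutativity, and cannot confine ourselves to nearly ideal solutions. In form, our theorems are analogous to the optimal inapproximability results of Håstad [6] and Raghavendra [15]. The proof borrows the idea of self-testing with two measurements (cf. [16]), the parallelogram identity behind Tsirelson's bound [18], and the random exponential tilts of Eldan's stochastic localization [4].

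**2. Mathematical setting and the main theorem.** For density matrices $\rho_0,\rho_1$ and equal priors, the Holevo–Helstrom formula gives
$$\mathrm{Err}_n(\rho_0,\rho_1)=\tfrac12-\tfrac14\|\rho_0^{\otimes n}-\rho_1^{\otimes n}\|_1 .$$
We regard probability vectors as diagonal density matrices, so that $\Delta_n(P,Q)=\mathrm{Err}_n(P,Q)$. If $\rho_0=\sum_g\lambda_g|\phi_g\rangle\langle\phi_g|$ and $\rho_1=\sum_h\mu_h|\psi_h\rangle\langle\psi_h|$ in orthonormal bases, the *Nussbaum–Szkoła pair* is
$$p_{gh}=\lambda_gc_{gh},\qquad q_{gh}=\mu_hc_{gh},\qquad c_{gh}=|\langle\phi_g|\psi_h\rangle|^2.\tag{2}$$

We say that $(\rho_0,\rho_1)$ *represents* $(P,Q)$ if $\hat A=A$ on $(0,1)$. Equivalently, its pair (2) is the same testing problem as $(P,Q)$, up to merging points with equal likelihood ratio. Let $L_n(P,Q)$ and $U_n(P,Q)$ be the infimum and supremum of $\mathrm{Err}_n$ over all representations, in all finite dimensions. The diagonal pair is a representation, so
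$$\tfrac12\Delta_n\le L_n\le\Delta_n\le U_n\le C_n\Delta_n .\tag{3}$$
Here $C_n$ is the least constant such that $\mathrm{Err}_n\le C_n\Delta_n$ for all states and their pairs (2). By [2], $C_n\le2$.

A *rational pair* is a pair $(P,Q)$ with strictly positive rational entries. A real function of rational pairs is *computable* if an algorithm evaluates it to any requested accuracy.

A *tracial algebra* is a von Neumann algebra $\mathcal M$ with a faithful normal finite trace $\tau$, not necessarily normalized. We write $\|a\|_p=\tau(|a|^p)^{1/p}$ and $\langle a,b\rangle=\tau(a^*b)$, and $\|a\|$ for the operator norm. The notions of density, error and representation carry over with $\tau$ in place of $\mathrm{Tr}$. In finite dimension this gives nothing new, since the weights of $\tau$ can be absorbed into the densities. A *PVM* is a finite family of projections with sum $\mathbf 1$.

A *game* $G$ consists of a finite set $I=I_1\sqcup\dots\sqcup I_m$, $m\ge2$, and a subset $W\subseteq I\times I$. Two players receive questions $x,y\in\{1,\dots,m\}$, answer $i\in I_x$ and $j\in I_y$, and win if $(i,j)\in W$.

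The game is *solved in* $(\mathcal M,\tau)$, where $\tau(\mathbf 1)=1$, if there are PVMs $(S_i)_{i\in I_x}$ and $(S'_j)_{j\in I_y}$ for all $x,y$ such that $\tau(S_iS_j')=0$ for $(i,j)\notin W$. It is *unwinnable* if no sequence of finite-dimensional entangled strategies wins with probability tending to 1 for all $x,y$.

THEOREM 2.1 (Ji et al. [7]). *There is an algorithm that assigns a game to each Turing machine, with the following property. If the machine halts, the game is solved in a matrix algebra. Otherwise the game is unwinnable.*

Pairs of questions that are never asked in [7] count here as won. The perfect strategies in [7] are synchronous, and so have the tracial form above [14].

THEOREM 2.2 (Computability threshold). *Fix $n\ge1$ and $\varepsilon>0$.*

(a) *For every computable function $B\le L_n$ on rational pairs, there is a rational pair at which*
$$B\le(\tfrac12+\varepsilon)\Delta_n\qquad\text{and}\qquad L_n\ge(1-\varepsilon)\Delta_n .$$

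(b) *For every computable function $B\ge U_n$ on rational pairs, there is a rational pair at which $B\ge(C_n-\varepsilon)\Delta_n$ and $U_n\le(1+\varepsilon)\Delta_n$.*

(c) *There is a rational pair with $L_n\ge(1-\varepsilon)\Delta_n$ that has a representation in a tracial algebra with $\mathrm{Err}_n\le(\frac12+\varepsilon)\Delta_n$.*

By (3), the constants in (a) and (b) are optimal. Thus (1) has the best possible worst-case ratio to $L_n$ among all computable bounds. The same holds for $C_n\Delta_n$ and $U_n$, whatever the value of $C_n$ may be.

The dimension must be unrestricted here, since for fixed dimension the optimization is semialgebraic. Our argument also uses the exact equality $\hat A=A$. We make no claim about states for which it holds only approximately.

To formulate the general principle, call two pairs of states *$\delta$-close* if there are quantum channels in both directions that carry each state to within $\delta$, in trace norm, of the corresponding state of the other pair. This is closeness in the quantum Le Cam distance [8]. The errors $\mathrm{Err}_n$ of $\delta$-close pairs differ by at most $n\delta/2$.

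THEOREM 2.3. *Let $\sigma_0,\sigma_1$ be any density matrices, with Nussbaum–Szkoła pair $(\bar P,\bar Q)$, and let $\delta>0$. Let $\mathsf C$ be the set of rational pairs all of whose matrix representations are $\delta$-close to $(\bar P,\bar Q)$. Let $\mathsf Q$ be the set of rational pairs having a matrix representation that is $\delta$-close to $(\sigma_0,\sigma_1)$.*

(a) *Every recursively enumerable set containing $\mathsf C$ intersects $\mathsf Q$.*

(b) *Some pair in $\mathsf C$ has a representation in a tracial algebra that is $\delta$-close to $(\sigma_0,\sigma_1)$.*

**3. Proof of the main theorem.** We first reduce Theorem 2.2 to Theorem 2.3.

PROOF OF THEOREM 2.2. Take pure states with $\mathrm{Tr}[\sigma_0\sigma_1]=F>0$. Then
$$e:=\mathrm{Err}_n(\sigma_0,\sigma_1)=\tfrac12\big(1-\sqrt{1-F^n}\big),\qquad \bar\Delta:=\Delta_n(\bar P,\bar Q)=\tfrac12F^n .$$
For small $F$ there is a rational $\theta$ with $e<\theta<(\frac12+\varepsilon)\bar\Delta$. The set $\{B>\theta\}$ is recursively enumerable. For small $\delta$ it misses $\mathsf Q$, because $B\le L_n\le e+n\delta/2$ on $\mathsf Q$. Hence $B\le\theta$ at some pair in $\mathsf C$.

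On $\mathsf C$, the numbers $L_n,\Delta_n,U_n$ are all within $n\delta/2$ of $\bar\Delta$. Taking $\delta$ small enough gives (a), and (c) follows likewise from Theorem 2.3(b). For (b), choose states and a rational $\theta$ with $e>\theta>(C_n-\varepsilon)\bar\Delta$ and $\bar\Delta>0$, and use the set $\{B<\theta\}$. □

The proof of (a) applies equally when $B$ is the supremum of a computable sequence of bounds. Other values of $F$ give further consequences for $n=1$. With $F=3/4$, every computable lower bound falls short of $L_1$ by at least $1/8-\varepsilon$ somewhere. With $F\to1$, the largest trace distance $1-2L_1$ cannot be computed to within any constant factor.

Theorem 2.3 rests on two statements. The first describes all representations of a pair with generic likelihood ratios.

LEMMA 3.1. *Let $\hat\lambda_i,\hat\mu_j$ be finitely many positive numbers whose logarithms are linearly independent over $\mathbb Q$. Let $H,H'$ be positive definite matrices. Suppose that whenever eigenspaces of $H$ and $H'$ are not orthogonal, the ratio of their eigenvalues is some $\hat\lambda_i/\hat\mu_j$. Then $(H,H')$ is a direct sum of pairs of the two types*
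$$c\Big(\sum_i\hat\lambda_iE_i,\ \sum_j\hat\mu_jF_j\Big),\qquad c\Big(\sum_j\hat\mu_j^{-1}F_j,\ \sum_i\hat\lambda_i^{-1}E_i\Big),\tag{4}$$
*where $c>0$ and the PVMs $(E_i),(F_j)$ depend on the summand.*

PROOF. We may assume that the pair is irreducible. Choose a $\mathbb Q$-linear map $f:\mathbb R\to\mathbb R$ that fixes each $\log\hat\lambda_i$ and annihilates each $\log\hat\mu_j$. Put $H_1=f(\log H)$ and $H_2=\log H-H_1$, and define $H_1',H_2'$ in the same way.

Let $\Pi_s,\Pi_t'$ be the eigenprojections of $H_1,H_1'$. If $\Pi_s\Pi'_t\ne0$, then $s-t$ is some $\log\hat\lambda_i$. By linear independence, for $s\ne s'$ there is at most one $t$ such that both $s-t$ and $s'-t$ have this form. The sum $\sum_t\Pi_s\Pi_t'\Pi_{s'}=0$ thus has at most one nonzero term, and hence none. So $H_1$ commutes with $H_1'$. Likewise $H_2$ commutes with $H_2'$, and we can write
$$H_1-H_1'=\sum_i(\log\hat\lambda_i)E_i,\qquad H_2'-H_2=\sum_j(\log\hat\mu_j)F_j .$$

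The algebra generated by $H_1,H_2'$ now commutes with the algebra generated by $H_2,H_1'$. By irreducibility, they are the two factors of a tensor decomposition. Every eigenspace of $H_1$ therefore meets every eigenspace of $H_1'$, and the uniqueness of $t$ forces one of these matrices to be scalar.

If $H_1'$ is scalar, the second factor is commutative, so $H_2$ is scalar too. This gives the first type, with $\log c=H_1'+H_2$. If $H_1$ is scalar, so is $H_2'$. This gives the second type, with $\log c=H_1+H_2'$. □

The second statement turns a game into a test that forces two projections to commute. It is proved in the Appendix.

PROPOSITION 3.2. *From a game $G$, a rational $0<\kappa\le1/10$ and an integer $N\ge1$, one can compute*

- *finite sets $\Omega=\Omega_0\sqcup\Omega_1$ and $\Omega'=\Omega_0'\sqcup\Omega_1'$,*
- *a semialgebraic set $\mathcal W$ defined over $\mathbb Q$,*
- *rational polynomials $w\mapsto D_w(\omega,\omega')$, for $\omega\in\Omega$ and $\omega'\in\Omega'$, with values in $[0,1]$ on $\mathcal W$,*

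*such that the defect $\sum_{\omega,\omega'}D_w(\omega,\omega')\tau(E_\omega F_{\omega'})$ has the following properties.*

(i) *Suppose that $G$ is solved in $\mathcal M$. Give $\mathcal M_N=(\mathbb M_m\otimes\mathcal M)^{\otimes N}$ its normalized product trace. Then there are $w\in\mathcal W$ and four PVMs in $\mathcal M_N$, indexed by $\Omega_0,\Omega_1,\Omega_0',\Omega_1'$, with defect at most $1/N$.*

(ii) *Suppose that $G$ is unwinnable. Then the following holds for some $\kappa$. Along a sequence $N\to\infty$, take finite-dimensional tracial algebras with $\tau(\mathbf 1)$ bounded, points $w\in\mathcal W$, and two PVMs indexed by $\Omega$ and $\Omega'$. If the defect tends to 0, then*
$$\Big\|\Big[\sum_{\omega\in\Omega_0}E_\omega,\ \sum_{\omega'\in\Omega_0'}F_{\omega'}\Big]\Big\|_2\to0 .$$

PROOF OF THEOREM 2.3. Let $d$ be the dimension of $\sigma_0,\sigma_1$, and use the notation (2) for these states. After slightly perturbing eigenvalues and eigenvectors and decreasing $\delta$, we may assume that $\lambda_g,\mu_h,c_{gh}$ are rational and $\lambda_g,\mu_h>0$. Given $G$, $\kappa$ and $N\ge\max(2,6/\delta)$, we construct a finite list of rational pairs.

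Let $\mathcal I$ consist of all $i=(g,(\omega_{g'h'})_{g',h'\le d})$ such that $\omega_{g'h'}\in\Omega_0$ when $g'=g$, and $\omega_{g'h'}\in\Omega_1$ otherwise. Define $\mathcal J$ in the same way, with elements $j=(h,(\omega'_{g'h'}))$, where $\omega'_{g'h'}\in\Omega_0'$ exactly when $h'=h$. Call a nonnegative table $t^*$ on $\mathcal I\times\mathcal J$ *good* if its $(g,h)$-marginal is $c_{gh}$ and, for some $w\in\mathcal W$,
$$\sum_{i,j}t^*_{ij}\,D_w(\omega_{g'h'},\omega'_{g'h'})\le d/N\qquad\text{for all }g',h' .\tag{5}$$

Put $N'=N|\mathcal I||\mathcal J|$. Consider the tables $t$ with entries in $\mathbb Z/N'$ such that $t^*<t\le t^*+1/N'$ entrywise for some good $t^*$. There are finitely many, and Tarski's decision procedure [17] finds them.

Next choose positive rationals $\hat\lambda_i,\hat\mu_j$ with linearly independent logarithms, such that $|\hat\lambda_i/\lambda_g-1|\le1/N$ and $|\hat\mu_j/\mu_h-1|\le1/N$. This can be done successively, by multiplying $\lambda_g$ or $\mu_h$ by $1+1/p$ for a new large prime $p$. Each table $t$ contributes to the list the pair
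$$p_{ij}=\hat\lambda_it_{ij}/Z_0,\qquad q_{ij}=\hat\mu_jt_{ij}/Z_1,\tag{6}$$
where $Z_0,Z_1$ are normalizing constants. They satisfy $|Z_k-1|\le3/N$.

*Suppose that $G$ is solved in $\mathcal M$.* Using the PVMs from (i), define in $\mathbb M_d\otimes\mathcal M_N^{\otimes d^2}$
$$E_i=|\phi_g\rangle\langle\phi_g|\otimes\bigotimes_{g',h'}E_{\omega_{g'h'}},\qquad F_j=|\psi_h\rangle\langle\psi_h|\otimes\bigotimes_{g',h'}F_{\omega'_{g'h'}} .$$
These are PVMs, and $t^*_{ij}=(\mathrm{Tr}\otimes\tau)(E_iF_j)$ is good. Let $t$ be its upward rounding as above.

Adjoin a direct summand $\mathbb C^{\mathcal I\times\mathcal J}$ with trace weights $t-t^*$, on which $E_i,F_j$ are the coordinate indicators. Then $\tau(E_iF_j)=t_{ij}$. The densities $Z_0^{-1}\sum\hat\lambda_iE_i$ and $Z_1^{-1}\sum\hat\mu_jF_j$ therefore represent (6). They are within $6/N$ of $(\sigma_0\otimes\mathbf 1)\oplus0$ and $(\sigma_1\otimes\mathbf 1)\oplus0$ in trace norm. So every list contains a pair with a representation $\delta$-close to $(\sigma_0,\sigma_1)$. This representation is finite dimensional if $\mathcal M$ is.

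*Suppose that $G$ is unwinnable*, and take $\kappa$ from (ii). We claim that the list lies in $\mathsf C$ for all large $N$. It suffices to consider an arbitrary sequence of matrix representations $(\rho_0,\rho_1)$ of listed pairs, with $N\to\infty$.

Letting $s\to0$ and $s\to1$ in $\hat A=A$ shows that $\rho_0,\rho_1$ have the same support, and we restrict to it. By linear independence of exponential functions of $s$, Lemma 3.1 applies to $(Z_0\rho_0,Z_1\rho_1)$. Give each summand in (4) the trace $c\,\mathrm{Tr}$, and let $\tau$ be the sum of these traces. Comparing coefficients in $\hat A=A$ gives
$$t_{ij}=\tau\big((1\oplus(\hat\lambda_i\hat\mu_j)^{-1})E_iF_j\big)\ge\tfrac14\tau(E_iF_j),\tag{7}$$
where $\oplus$ separates the two types. In particular, $\tau(\mathbf 1)$ is bounded.

Let $\Phi_g$ be the sum of the $E_i$ with first coordinate $g$, and define $\Psi_h$ similarly from the $F_j$. Apply (ii) to the marginal PVMs of the coordinates $\omega_{gh}$ and $\omega'_{gh}$. By (5) and (7), their defect is at most $4(d+1)/N$. Hence $\|[\Phi_g,\Psi_h]\|_2\to0$ for all $g,h$.

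Put
$$T_{gh}=\Phi_g\Psi_h\Phi_g,\qquad \chi_{gh}=\big(1\oplus(\lambda_g\mu_h)^{-1}\big)T_{gh}\ge0 .$$
By (7), $\tau(\chi_{gh})\to c_{gh}$. By (4) and asymptotic commutation, the $\tau$-densities of $\rho_0$ and $\rho_1$ are $\sum_{g,h}\lambda_g\chi_{gh}$ and $\sum_{g,h}\mu_h\chi_{gh}$, up to $o(1)$ in trace norm.

Consider the channel that prepares $\chi_{gh}/\tau(\chi_{gh})$ from the point $(g,h)$, or any state if $\chi_{gh}=0$. It carries $(\bar P,\bar Q)$ to $(\rho_0,\rho_1)$ up to $o(1)$. Conversely, $(T_{gh})$ is a measurement, and $\tau(\chi_{gh}T_{g'h'})\to0$ unless $(g,h)=(g',h')$. So it carries $(\rho_0,\rho_1)$ to $(\bar P,\bar Q)$ up to $o(1)$. This proves the claim.

Now let $\mathsf S\supseteq\mathsf C$ be recursively enumerable and disjoint from $\mathsf Q$. By Theorem 2.1, a machine fails to halt exactly when, for some $\kappa$ and $N$, the list of its game is contained in $\mathsf S$. This would make the nonhalting machines recursively enumerable, which proves (a).

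For (b), we need an unwinnable game that is solved in some tracial algebra. Its existence follows by the standard argument of [7, 11]. Suppose that a game has no tracial solution. By compactness and the GNS construction, for some $k$ there is no normalized cyclic functional on words of length at most $2k$ in the $S_i,S_j'$ that respects their relations and is nonnegative on Hermitian squares. For each $k$ this condition is decidable. So the games without a tracial solution are recursively enumerable, and the game of some nonhalting machine must have a tracial solution. Both cases above apply to this game, which gives (b). □

## APPENDIX

The idea behind Proposition 3.2 is as follows. The outcomes of the PVMs are vectors in $\mathbb R^N$. A nonzero commutator connects $\Omega_0$ to $\Omega_1$ by two routes, one through $\Omega_0'$ and one through $\Omega_1'$. Each route obeys a triangle inequality, and the parallelogram identity forces equality in both. The case of equality yields a linear relation between operators, and this relation yields a strategy for the game.

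PROOF OF PROPOSITION 3.2. 1. *The set $\mathcal W$.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb C^m$, let $z=m^{-1/2}\sum_xe_x$, and put
$$X^\circ=\sum_xx|e_x\rangle\langle e_x|,\qquad Y^\circ=X^\circ-|z\rangle\langle z|=\sum_y\nu_y|f_y\rangle\langle f_y| ,$$
with eigenvalues $0\le\nu_1\le\dots\le\nu_m\le m$. An eigenvector of $Y^\circ$ orthogonal to $z$ would be a multiple of some $e_x$, which is impossible. Hence the $\nu_y$ are distinct, and $(x-\nu_y)\langle e_x|f_y\rangle=m^{-1/2}\langle z|f_y\rangle\ne0$. The algebraic numbers $\pi_{xy}=|\langle e_x|f_y\rangle|^2/m$ are therefore positive.

Let $\mathcal W$ be the compact set of nonnegative tables $w$ on $I\times I$ that vanish outside $W$ and give mass $\pi_{xy}$ to $I_x\times I_y$.

For PVMs $(E_i)_{i\in I}$ and $(F_j)_{j\in I}$ we write
$$X_x=\sum_{i\in I_x}E_i,\quad Y_y=\sum_{j\in I_y}F_j,\quad X=\sum_xxX_x,\quad Y=\sum_y\nu_yY_y,\quad R=X-Y .$$

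2. *A criterion for winning.* Consider a sequence of finite-dimensional tracial algebras, each with two such PVMs and an element $\xi\ge0$, $\|\xi\|_2=1$. Suppose that, for some $w\in\mathcal W$ and all $i,j$,
$$\|[E_i,\xi]\|_2\to0,\qquad\|[F_j,\xi]\|_2\to0,\qquad\tau(\xi E_iF_j\xi)\to w_{ij}.\tag{8}$$
We claim that for unwinnable $G$ there is $\eta>0$ such that every such sequence satisfies
$$\limsup\|(R^2-R)\xi\|_2\ge\eta .\tag{9}$$

Otherwise, compactness of $\mathcal W$ and a diagonal argument give a sequence satisfying (8) and $\|(R^2-R)\xi\|_2\to0$. Let $\mathfrak A$ be the universal C\*-algebra of two PVMs $(X_x),(Y_y)$. Each term of the sequence gives a representation of $\mathfrak A$, and $\|[a,\xi]\|_2\to0$ for all $a\in\mathfrak A$. Along a subsequence, $\tau(\xi a\xi)$ thus converges to a tracial state $\varphi(a)$.

Step 1 gives a representation of $\mathfrak A$ onto $\mathbb M_m$. Let $\varphi^\circ$ be the resulting normalized trace. We show that $\varphi=\varphi^\circ$. The two traces agree on $X_xY_y$, hence on all $X^kY^l$. By cyclicity they also agree on $RX^k$, $RY^k$ and $RX^kRY^k$.

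Work modulo the null ideal of $\varphi$, where $R$ is a projection of trace $1/m$. Put $c_k=\langle z|(X^\circ)^k|z\rangle$ and $c_k'=\langle z|(Y^\circ)^k|z\rangle$. We prove by induction that $RX^kR=c_kR$, the case $k=0$ being clear.

Expanding $Y^k=(X-R)^k$ and using the induction hypothesis shows that $RY^kR-RX^kR$ is a multiple of $R$. The Hermitian elements $RX^kR-c_kR$ and $RY^kR-c_k'R$ both have trace 0, so they are equal. Their product has trace $\varphi(RX^kRY^k)-c_kc_k'/m=0$, so both vanish. These relations and the values $\varphi(X^k)$ determine $\varphi$ on all words in the generators $X,R$. Hence $\varphi=\varphi^\circ$.

Choose unitaries $V_x,V_y'\in\mathfrak A$ whose images in $\mathbb M_m$ send $e_1$ to $e_x$ and $f_1$ to $f_y$. They exist because unitary matrices are exponentials of skew-Hermitian ones. In $\mathbb M_m$ we have $V_xX_1Y_1V_y'^*=\zeta_{xy}X_xY_y$, with $|\zeta_{xy}|^2=\pi_{11}/\pi_{xy}$. So $\psi=X_1\xi Y_1$ satisfies
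$$\|\psi\|_2^2\to\pi_{11},\qquad\|V_x\psi V_y'^*-\zeta_{xy}X_x\xi Y_y\|_2\to0 .$$

Let the players share $\psi/\|\psi\|_2$ and act by left and right multiplication. This is a tensor product strategy on a Hilbert–Schmidt space. On questions $x,y$ they use the projections $V_x^*E_iV_x$, $i\in I_x$, and $V_y'^*F_jV_y'$, $j\in I_y$, completed arbitrarily to PVMs. By (8), $\|E_i\xi F_j\|_2^2\to w_{ij}$. They therefore answer $(i,j)$ with probability at least $w_{ij}/\pi_{xy}-o(1)$, and win with probability tending to 1. This contradiction proves (9).

3. *The construction, and proof of* (i). Choose distinct rationals $a_i$ and distinct rationals $b_j$ such that $|a_i+x|\le\kappa$ for $i\in I_x$ and $|2b_j+\nu_y|\le\kappa$ for $j\in I_y$. For any PVMs, the elements $\alpha=\sum a_iE_i$ and $\beta=\sum b_jF_j$ then satisfy
$$\|2\beta-\alpha-R\|\le2\kappa .\tag{10}$$

Put $\ell=2m+2$. Let $\Gamma'$ be the set of multiples of $\kappa/N$ in $[-\ell,\ell]$, and let $\Gamma$ consist of those within $3\kappa$ of $\{0,1\}$. Define
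$$\Omega_0=\{a_i\}^N,\qquad\Omega_0'=\{b_j\}^N,\qquad\Omega_1=\Gamma^N,\qquad\Omega_1'=\Gamma'^N .$$
We denote their elements by $\mathbf a,\mathbf b,\mathbf c,\mathbf d$, respectively, and write $|\cdot|^2$ for the average of the squared coordinates. For $w\in\mathcal W$ put
$$r=\sum w_{ij}(a_i-b_j)^2,\qquad r'=\sum w_{ij}b_j^2,\qquad r''=\sum w_{ij}(2b_j-a_i)^2 .$$

Let $\hat w_{ij}$ be the fraction of coordinates at which $(\mathbf a,\mathbf b)$ equals $(a_i,b_j)$. Define $70\ell^4D_w$ to be
$$\begin{aligned}
&\textstyle\sum_{i,j}(\hat w_{ij}-w_{ij})^2&&\text{at }(\mathbf a,\mathbf b),\\
&(|\mathbf b-\mathbf c|^2-r)^2+(|\mathbf c|^2-r'')^2&&\text{at }(\mathbf c,\mathbf b),\\
&(|\mathbf a-\mathbf d|^2-r')^2&&\text{at }(\mathbf a,\mathbf d),\\
&(|\mathbf d+\mathbf c|^2-r')^2&&\text{at }(\mathbf c,\mathbf d).
\end{aligned}$$

Suppose that $G$ is solved in $\mathcal M$. Take $E_i=|e_x\rangle\langle e_x|\otimes S_i$ and $F_j=|f_y\rangle\langle f_y|\otimes S_j'$. Then $w_{ij}=\tau(E_iF_j)$ belongs to $\mathcal W$, and $R$ is a projection. Put $\gamma=2\beta-\alpha$ and $\beta'=\alpha-\beta$, so that
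$$\beta-\gamma=\alpha-\beta,\qquad\alpha-\beta'=\beta'+\gamma=\beta .$$
By (10), rounding the spectra by at most $\kappa/N$ puts that of $\gamma$ into $\Gamma$ and that of $\beta'$ into $\Gamma'$. Take the $N$th tensor powers of the four spectral PVMs.

On each of the four blocks, $\tau(E_\omega F_{\omega'})$ is now an i.i.d. law. The first expression above has mean at most $1/N$. Each of the other four squares involves an average with variance at most $16\ell^4/N$ and bias at most $\ell/N$. The defect is thus at most $1/N$.

4. *Relations in a noncommuting sequence.* Let $G$ be unwinnable, choose $\kappa<\eta/(4m+8)$, and suppose that (ii) fails. Let $\Pi_0,\Pi_1,\Pi_0',\Pi_1'$ be the projections belonging to the four index sets, and put
$$u=\Pi_0\Pi_0',\quad v=\Pi_0'\Pi_1,\quad u'=\Pi_0\Pi_1',\quad v'=\Pi_1'\Pi_1,\quad K=uv=-u'v' .$$
We have $\|[\Pi_0,\Pi_0']\|_2^2=2\|K\|_2^2$. Fix a free ultrafilter on the sequence along which $\lim\|K\|_2>0$. Through Step 6, all limits are taken along it, and $a\simeq b$ means $\lim\|a-b\|_2=0$. We replace $w,r,r',r''$ by their limits.

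Let $\alpha_k$ be the observable equal to the $k$th coordinate of $\mathbf a$ on $E_{\mathbf a}$, and to a fixed $a_i$ on $\Pi_1$. Define $\beta_k,\gamma_k,\beta_k'$ in the same way from $\mathbf b,\mathbf c,\mathbf d$. Let $E_i^k,F_j^k$ be the spectral projections of $\alpha_k,\beta_k$, and write $\mathrm{Av}$ for the average over $k\le N$. Put
$$\partial_ku=\alpha_ku-u\beta_k,\qquad\partial_kv=\beta_kv-v\gamma_k,\qquad\partial_kK=\alpha_kK-K\gamma_k,\qquad\mathcal D=\mathrm{Av}\,\partial_k^2 .$$
In each of these three meanings, the $\partial_k$ are commuting self-adjoint operators on $L_2(\tau)$. Also $\partial_kK=(\partial_ku)v+u\,\partial_kv$.

The products $E_\omega F_{\omega'}$ are orthogonal in $L_2(\tau)$, with squared norms $\tau(E_\omega F_{\omega'})$. Since the defect tends to 0, we obtain
$$\mathrm{Av}\,E_i^kuF_j^k\simeq w_{ij}u,\qquad\mathcal Du\simeq ru,\qquad\mathcal Dv\simeq rv ,\tag{11}$$
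and $\mathrm{Av}\,v\gamma_k^2\simeq r''v$. The last two relations of (11) also hold for $u',v'$, with $(\alpha_k,\beta_k',-\gamma_k)$ and $r'$ in place of $(\alpha_k,\beta_k,\gamma_k)$ and $r$. Let $\mathcal D'$ be the corresponding operator on $K$. The parallelogram identity gives
$$(\mathcal D+\mathcal D')K=2\,\mathrm{Av}(\alpha_k^2K+K\gamma_k^2)\simeq4(r+r')K .\tag{12}$$

5. *Exponential tilting.* For $0<\epsilon\le1$, the *tilt* of $(u,v)$ is defined in the direct sum of $2N$ copies of the algebra, with the averaged trace. Its component $(k,\pm)$ is
$$\tilde u=e^{\pm\epsilon\alpha_k}ue^{\mp\epsilon\beta_k},\qquad\tilde v=e^{\pm\epsilon\beta_k}ve^{\mp\epsilon\gamma_k}.$$
The observables are repeated unchanged in every component. Tilting preserves (11), as well as boundedness in operator norm uniformly in $N$. Below, $C$ denotes constants depending only on $m$.

Put
$$\mathcal E(u)=\mathrm{Av}\big(\|[\alpha_k,uu^*]\|_2^2+\|[\beta_k,u^*u]\|_2^2\big),$$
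and define $\mathcal E(v)$ likewise with $\beta_k,\gamma_k$. We claim that
$$\lim\|\tilde u\|_4^4\le(1+8r\epsilon^2+C\epsilon^4)\lim\|u\|_4^4-2\epsilon^2\lim\mathcal E(u),\tag{13}$$
and that the same holds for $v$.

To see this, fix $k$, and let $E_a,F_b$ be the eigenprojections of $\alpha_k,\beta_k$. Then
$$f(t):=\|e^{t\partial_k}u\|_4^4=\sum_{a,b,a',b'}e^{2t(a-b+a'-b')}\,\tau(E_auF_bu^*E_{a'}uF_{b'}u^*).$$
Insert the identity
$$(a-b+a'-b')^2=(a-b)^2+(a'-b)^2+(a'-b')^2+(a-b')^2-(a-a')^2-(b-b')^2$$
to obtain
$$\tfrac12\mathrm{Av}\,f''(0)=8\,\mathrm{Re}\langle uu^*u,\mathcal Du\rangle-2\mathcal E(u).$$
Hölder's inequality gives $|f^{(4)}(t)|\le C\|u\|_4^4$ for $|t|\le1$. The odd Taylor terms cancel on averaging over the sign, so (13) follows from (11).

Let $K_J$ be the product after $J$ tilts with parameter $\epsilon$. Since the $\partial_k$ commute,
$$\|K_J\|_2^2=\big\langle K,(\mathrm{Av}\cosh2\epsilon\partial_k)^JK\big\rangle\ge\big\langle K,(1+2\epsilon^2\mathcal D)^JK\big\rangle .\tag{14}$$
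Let $\vartheta$ be the limit of the spectral measures of $\mathcal D$ in the vector $K$, which are supported in $[0,4\ell^2]$. By (13), (14) and Hölder's inequality,
$$\int(1+2\epsilon^2t)^J\,d\vartheta(t)\le(1+8r\epsilon^2+C\epsilon^4)^J\lim\|u\|_4^2\|v\|_4^2 .$$
Letting $J\to\infty$ and then $\epsilon\to0$ shows that $\vartheta$ is supported in $[0,4r]$. This is the triangle inequality mentioned above.

The same argument for $u',v'$ gives $\lim\langle K,\mathcal D'K\rangle\le4r'\lim\|K\|_2^2$. By (12), $\vartheta$ must then be concentrated at $4r$. Thus
$$\mathcal DK\simeq4rK .\tag{15}$$
This relation is also preserved by tilting.

6. *An almost extremal tilt.* Consider all sequences $(u,v)$ obtained from the original one by finitely many tilts, with parameters independent of $N$. By (14), each has $\lim\|uv\|_2>0$. By Hölder's inequality,
$$\Lambda=\sup\ \lim\frac{\|uv\|_2^4}{\|u\|_4^4\|v\|_4^4}\in(0,1].$$
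Given $\epsilon$, choose such a sequence with ratio at least $(1-\epsilon^4)\Lambda$. Rescale it so that $\lim\|u\|_4=\lim\|v\|_4=1$, and again write $K=uv$.

One more tilt cannot raise the ratio above $\Lambda$. So (13), (14) and (15) give
$$(1-\epsilon^4)(1+8r\epsilon^2)^2\le\prod_{a\in\{u,v\}}\big(1+8r\epsilon^2+C\epsilon^4-2\epsilon^2\lim\mathcal E(a)\big).$$
Both $\lim\mathcal E(u)$ and $\lim\mathcal E(v)$ lie in $[0,8\ell^2]$. Expanding the product therefore yields
$$\lim\big(\mathcal E(u)+\mathcal E(v)\big)\le C\epsilon^2 .\tag{16}$$

Next use the identity
$$2(\partial_ku)^*\partial_ku=(\partial_k^2u)^*u+u^*\partial_k^2u-[\beta_k,[\beta_k,u^*u]] .$$
Multiply by $vv^*$, take the trace and average. This gives
$$\mathrm{Av}\|(\partial_ku)v\|_2^2=\mathrm{Re}\langle K,(\mathcal Du)v\rangle-\tfrac12\mathrm{Av}\big\langle[\beta_k,vv^*],[\beta_k,u^*u]\big\rangle .$$
By (11) and (16), the limit is at most $r\lim\|K\|_2^2+C\epsilon^2$. The same bound holds for $\mathrm{Av}\|u\,\partial_kv\|_2^2$.

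By (15), the sum $(\partial_ku)v+u\,\partial_kv$ has limiting mean square norm $4r\lim\|K\|_2^2$. The parallelogram identity now bounds the difference of these two terms:
$$\lim\mathrm{Av}\,\|\alpha_kK+K\gamma_k-2u\beta_kv\|_2^2\le C\epsilon^2 .\tag{17}$$

7. *Conclusion.* Let $\epsilon\to0$ along a sequence. For each $\epsilon$, choose $N$ such that the norms of $u,v,K$, the errors in (11) multiplied by $\|v\|$, and the quantities in (16) and (17) are within $\epsilon$ of their limits.

Pass to the direct sum of $N$ copies of the algebra with the averaged trace. Repeat $u,v$ in each copy, and put $\alpha=\bigoplus_k\alpha_k$, and similarly for $\beta,\gamma,E_i,F_j$. We obtain an ordinary sequence with $\|u\|_4,\|v\|_4\to1$ and $\|K\|_2\to\Lambda^{1/4}>0$. Along it,
$$[\beta,u^*u]\to0,\qquad[\beta,vv^*]\to0,\qquad\alpha K+K\gamma-2u\beta v\to0\tag{18}$$
in 2-norm, and
$$\langle K,E_iuF_jv\rangle/\|K\|_2^2\to w_{ij}.\tag{19}$$

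We use two standard inequalities:
$$\|a-b\|_4^2\le\|a^2-b^2\|_2\quad(a,b\ge0),\qquad\|[a,|K^*|]\|_2\le\sqrt2\,\|aK-Kb\|_2\quad(a,b\text{ Hermitian}).\tag{20}$$
For the first, note that in an eigenbasis of $a-b$, the diagonal entry of $a^2-b^2$ at the eigenvalue $t$ has modulus at least $t^2$. For the second, apply the Lipschitz bound $\|[c,|H|]\|_2\le\|[c,H]\|_2$ to $c=a\oplus b$ and $H=\begin{pmatrix}0&K\\K^*&0\end{pmatrix}$.

Each $F_j$ is a fixed polynomial in $\beta$. Apply the first inequality in (20) to $|u|$ and its conjugate by $\mathbf 1-2F_j$, and likewise to $|v^*|$. By (18), $[F_j,|u|]$ and $[F_j,|v^*|]$ tend to 0 in 4-norm.

Write $u=U|u|$ and $v=|v^*|V$ with $U,V$ unitary. Put $\hat F_j=UF_jU^*$ and $\hat\beta=U\beta U^*$. By Hölder's inequality, $uF_jv$ differs by $o(1)$ in 2-norm from both $\hat F_jK$ and $KV^*F_jV$. Together with (18), this gives
$$\|\hat\beta K-KV^*\beta V\|_2\to0,\qquad\|(2\hat\beta-\alpha)K-K\gamma\|_2\to0 .\tag{21}$$

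By the second inequality in (20), $\xi=|K^*|/\|K\|_2$ asymptotically commutes with $\hat\beta$ and $\alpha$, hence with all $\hat F_j$ and $E_i$. By (19), $\tau(\xi E_i\hat F_j\xi)\to w_{ij}$. So $(E_i)$, $(\hat F_j)$ and $\xi$ satisfy (8).

Finally, put $h(t)=t^2-t$. The spectrum of $\gamma$ lies within $3\kappa$ of $\{0,1\}$, so $\|h(\gamma)\|\le4\kappa$. Since $\|a\xi\|_2=\|aK\|_2/\|K\|_2$ for all $a$, (21) gives $\limsup\|h(2\hat\beta-\alpha)\xi\|_2\le4\kappa$. Let $R$ be formed from $(E_i)$ and $(\hat F_j)$. Using (10) and $\|R\|\le m$, we get
$$\limsup\|(R^2-R)\xi\|_2\le(4m+8)\kappa<\eta .$$
This contradicts (9), and proves (ii). □
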